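\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OWP}{\mathsf{1WP}}
\newcommand{\TWP}{\mathsf{2WP}}
\newcommand{\DWT}{\mathsf{DWT}}
\newcommand{\PT}{\mathsf{PT}}
\newcommand{\Conn}{\mathsf{Connected}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Un}{{\textstyle\bigsqcup}}
\newcommand{\PHom}{\mathsf{PHom}}
\newcommand{\PL}{\mathsf{PHom}_{\mathsf{L}}}
\newcommand{\PU}{\mathsf{PHom}_{\mathsf{U}}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\hard}[1]{\cellcolor{black!20}\ref{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

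\title{Conjunctive Queries on Probabilistic Paths and Trees:\\
A Short Proof of the Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli, Monet, and Senellart classified the combined complexity of computing
the probability that a query graph has a homomorphism to an instance graph with
independent edges. Their classification covers one-way paths, two-way paths,
downward trees, polytrees, connected graphs, and disjoint unions of these, with
and without labels. Its proof uses $\beta$-acyclic model counting, tree automata,
d-DNNF circuits, the $\underline{X}$-property, graded DAGs, and several earlier
hardness results for query evaluation.

We give a short elementary proof of the whole classification. Every tractable
case asks whether the longest path into some vertex of a random forest reaches a
threshold attached to that vertex. One signed sum, obtained from the known
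factorization of noisy-MAX gates, computes this probability. The hard cases
follow from three constructions and a lemma that removes labels. The only
results that we use without proof are the \#P-hardness of counting perfect
matchings and of counting independent sets in bipartite graphs.
\end{abstract}

\section{Introduction}

In a tuple-independent database~\cite{SORK}, each fact is present with a given
probability, and the answer to a Boolean query is the probability that it holds.
Computing this answer is often \#P-hard even for a fixed query. In
\emph{combined complexity}, where the query is part of the input, few cases are
tractable. Amarilli, Monet, and Senellart~\cite{AMS} determined which ones are,
for conjunctive queries and instances shaped like paths and trees.

The border that they found is irregular, and they establish it with different
tools at different places. This paper asks how much of that machinery the
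classification needs. We show that one counting algorithm handles the entire
tractable side, and that the hard side follows by short reductions from two
classical problems.

\paragraph*{Related work.}
The proof in~\cite{AMS} is the only one of the full classification that we know.
Two of its four tractable cases invoke the algorithm of Brault-Baron, Capelli,
and Mengel for $\beta$-acyclic formulas~\cite{BCM}, in one case together with the
$\underline{X}$-property~\cite{GWW}. The other two go through a binary encoding
of the instance, a tree automaton, and a compilation to d-DNNF, in one case after
an analysis of graded DAGs. On the hard side, two cases are adapted
from~\cite{ABMS} and one is taken from~\cite{SORK}. Two more rest on the hardness
of counting bipartite edge covers, obtained from~\cite{KRT} or by holographic
reductions~\cite{CLX}.

Later work has extended these results. Amarilli, van Bremen, Gaspard, and
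Meel~\cite{ABGM} study approximation for the hard cases, using encodings of
monotone 2-CNF formulas, and refer to~\cite{AMS} for the exact algorithms.
Amarilli, Monet, and Sagar~\cite{AMSa} give dynamic programs for the probability
of a long source-to-target walk on graphs of bounded treewidth.

The identity behind our algorithm comes from Bayesian networks: it is the
factorization of noisy-MAX gates of D\'{\i}ez and Gal\'an~\cite{DG}, which follows
work of Takikawa and D'Ambrosio~\cite{TD}. Ando~\cite{Ando} uses a continuous
counterpart for longest paths with random edge lengths. Our contribution here is
to show that this identity covers all four tractable cases. Other borrowed ideas
are credited where they appear.

\paragraph*{Problem statement.}
Fix a finite non-empty set $\sigma$ of edge labels. The input to
$\PHom(\calG,\calH)$ is a directed \emph{query graph} $G\in\calG$ and a directed
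\emph{instance graph} $H\in\calH$ whose edges are kept independently with given
rational probabilities. The output is the probability that $G$ has a homomorphism
to the resulting subgraph. We consider ten classes: one-way paths ($\OWP$),
two-way paths ($\TWP$), downward trees ($\DWT$), polytrees ($\PT$), connected
graphs ($\Conn$), and, for each such class $\mathcal{C}$, the class
$\Un\mathcal{C}$ of disjoint unions of its members.

\paragraph*{Results.}
We prove the classification of~\cite{AMS}, which can be stated as one theorem.

\begin{theorem}[\cite{AMS}]\label{thm:main}
Let $\calG$ and $\calH$ be among these ten classes. Then $\PHom(\calG,\calH)$ is
in PTIME in each of the following cases:
\begin{enumerate}
\item[(a)] $|\sigma|=1$ and $\calH\subseteq\Un\DWT$;
\item[(b)] $\calG=\OWP$ and $\calH\subseteq\Un\DWT$;
\item[(c)] $\calG\subseteq\Conn$ and $\calH\subseteq\Un\TWP$;
\item[(d)] $|\sigma|=1$, $\calG\subseteq\Un\DWT$, and $\calH\subseteq\Un\PT$.
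\end{enumerate}
In all other cases it is \#P-hard under Turing reductions, even on inputs that
use at most two labels and only the probabilities $1/2$ and~$1$.
\end{theorem}

Cases (a)--(d) are four choices of thresholds in Lemma~\ref{lem:threshold}. In
(b) and (d) the thresholds can be read off the input, and in (a) and (c) they are
found by a greedy homomorphism test (Lemma~\ref{lem:test}). For hardness, we use
a word (Proposition~\ref{h:cover}), a tree (Definition~\ref{def:comb}), and a
standard layered graph (Proposition~\ref{h:layers}). The two remaining unlabeled
cases follow from labeled ones by Lemma~\ref{lem:labels}.

After the preliminaries in Section~\ref{sec:prelim}, we treat disconnected
queries in Section~\ref{sec:disc}, labeled connected queries in
Section~\ref{sec:lab}, and unlabeled connected queries in
Section~\ref{sec:unlab}. All proofs are given in full in the text.

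\section{Preliminaries}\label{sec:prelim}

We use the definitions of~\cite{AMS}. We write $\NN=\{0,1,\ldots\}$, and $[A]$
for the indicator of a statement~$A$.

\paragraph*{Graphs and homomorphisms.}
A \emph{graph} has a finite non-empty vertex set $V$, an edge set
$E\subseteq V^2$, and exactly one label from $\sigma$ on each edge. An
\emph{$R$-edge} is an edge with label~$R$. A \emph{homomorphism} from $G$ to $H$
is a map on vertices that sends $R$-edges to $R$-edges for each $R\in\sigma$. We
write $G\leadsto H$ if there is one, and call $G$ and $H$ \emph{equivalent} if
$G\leadsto H$ and $H\leadsto G$.

\paragraph*{Probabilistic graph homomorphism.}
A \emph{probabilistic graph} $(H,\pi)$ gives each edge $e$ a rational probability
$\pi(e)$. A random \emph{world} $W$ of $H$ has all the vertices of $H$, and has
each edge $e$ independently with probability $\pi(e)$. We write $\Pr(G\leadsto H)$
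for the probability that $G\leadsto W$. The problem of computing it is written
$\PL$ when $|\sigma|>1$, and $\PU$ when $|\sigma|=1$.

In hardness proofs, $a$ and $b$ are two distinct labels. Edges have
probability~$1$ unless we say otherwise, and we disregard worlds of
probability~$0$.

\paragraph*{Graph classes.}
A \emph{polytree} is an orientation of a tree, and a \emph{downward tree} is a
polytree whose edges all point away from some root. A \emph{two-way path} is an
orientation of a path, and a \emph{one-way path} has all its edges in the same
direction. Connectedness ignores orientations, and $\All=\Un\Conn$. Thus
\[
\OWP\subseteq\TWP\subseteq\PT,\qquad
\OWP\subseteq\DWT\subseteq\PT,\qquad
\PT\subseteq\Conn .
\]
We identify a word over $\sigma$ with the one-way path that spells it, and write
$\to^m$ for the unlabeled one-way path with $m$ edges. The \emph{height} of a
graph in $\Un\DWT$ is the length of its longest directed path. As noted
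in~\cite{AMS},
\begin{equation}\label{eq:height}
\text{an unlabeled graph in $\Un\DWT$ of height $m$ is equivalent to $\to^m$.}
\end{equation}
Indeed, it contains $\to^m$, and it maps to $\to^m$ by sending each vertex to its
depth.

\section{Disconnected Case}\label{sec:disc}

We start with disconnected queries. The three lemmas of the paper all appear in
this section, and are reused in the next two.

\subsection{Labeled Disconnected Queries}

With labels, the smallest pair of classes is already hard. We reduce from the
permanent:

\begin{theorem}[Valiant~\cite{Val}]\label{thm:perm}
Counting the perfect matchings of a bipartite undirected graph with two sides of
equal size is \#P-hard.
\end{theorem}

As in~\cite{AMS}, the query will express that a set of edges covers all vertices.
We select each edge with a very small probability, so that the smallest covers
dominate. This way of extracting a coefficient is standard; see~\cite{Val2}.

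\begin{proposition}\label{h:cover}
$\PL(\Un\OWP,\OWP)$ is \#P-hard.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a bipartite graph with $m\geq1$ edges and with sides
$\{1,\ldots,n\}$ and $\{n+1,\ldots,2n\}$. Let $B$ be the word $b^{m+1}$. The
instance $H$ is the concatenation, over the edges $\{i,j\}$ of $\Gamma$, of the
words
\[
B\,a^i\,\underline{B}\,a^j\,B,
\]
where each edge of the underlined block has probability $1/2$. Call $\{i,j\}$
\emph{selected} if its underlined block is entirely present. Edges of $\Gamma$
are selected independently with probability $p=2^{-m-1}$.

The query $G$ is the disjoint union of the words $Ba^iB$ for $1\leq i\leq 2n$. An
occurrence of $Ba^iB$ in $H$ consists of a maximal run of $a$'s of length $i$ and
the two blocks next to it. There is one occurrence for each edge of $\Gamma$
at~$i$, and it survives exactly when that edge is selected. So $G\leadsto W$ iff
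the selected edges cover all vertices.

Let $c_k$ be the number of edge covers of size $k$. Then $c_k=0$ for $k<n$, and
$c_n$ is the number of perfect matchings. Hence
\[
\frac{\Pr(G\leadsto H)}{p^n(1-p)^{m-n}}
= c_n+\sum_{k>n}c_k\Big(\frac{p}{1-p}\Big)^{k-n}.
\]
The last sum is at most $2^m/(2^{m+1}-1)<1$, so rounding down gives~$c_n$.
\end{proof}

\subsection{Unlabeled Disconnected Queries}

Table~\ref{tab:disc} shows the situation without labels. For hardness, we replace
labels by oriented paths. This is done in~\cite{AMS} for two specific reductions.
We use a single replacement that works for all graphs, in the style of the
reductions from constraint satisfaction to digraph
homomorphism~\cite{FV,BDJN}.

\begin{table}[t]
\centering
\caption{$\PU$ for disconnected queries. In all tables, white cells are in PTIME,
gray cells are \#P-hard, and each cell names a proposition that implies it.}
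\label{tab:disc}
\medskip
\begin{tabular}{l|ccccc}
query $\backslash$ instance & $\OWP$ & $\TWP$ & $\DWT$ & $\PT$ & $\Conn$\\\hline
$\Un\OWP$, $\Un\DWT$ & \ref{t:all} & \ref{t:poly} & \ref{t:all} & \ref{t:poly} & \hard{h:layers}\\
$\Un\TWP$, $\Un\PT$, $\All$ & \ref{t:all} & \hard{h:ucover} & \ref{t:all} & \hard{h:ucover} & \hard{h:layers}
\end{tabular}
\end{table}

\begin{lemma}\label{lem:labels}
Given a query $G$ and a probabilistic graph $H$ with labels in $\{a,b\}$, we can
replace their edges by unlabeled two-way paths, in PTIME, to obtain $G^*$ and
$H^*$ with $\Pr(G^*\leadsto H^*)=\Pr(G\leadsto H)$. Each probability in $H^*$ is
$1$ or occurs in~$H$.
\end{lemma}

\begin{proof}
Consider the following three paths of seven edges, read from left to right:
\[
P_a={\to}{\to}{\leftarrow}{\to}{\to}{\to}{\to},\qquad
P_b={\to}{\to}{\to}{\leftarrow}{\to}{\to}{\to},\qquad
P_0={\to}{\to}{\to}{\to}{\leftarrow}{\to}{\to}.
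\]
Replace each $R$-edge $e=(u,v)$ by a new vertex $z_e$, a copy of $P_R$ from $u$
to $z_e$, and a copy of $P_0$ from $v$ to~$z_e$. In $H^*$, give probability
$\pi(e)$ to one of these fourteen edges. Each world $W$ of $H$ then corresponds
to a world $W'$ of $H^*$ of the same probability, where $e$ is in $W$ iff its
fourteen edges are in~$W'$. Clearly $G\leadsto W$ implies $G^*\leadsto W'$.

For the converse, give level $0$ to the original vertices of $H^*$ and level $5$
to the vertices~$z_e$. This extends to the inner vertices of the copies, with
levels between $1$ and $4$, so that every edge goes up by one level. Let $h$ be a
homomorphism from $G^*$ to~$W'$. It sends each copy of $P_a$, $P_b$, or $P_0$ to
an undirected walk of seven steps that gains five levels, and so leads from level
$0$ to level~$5$. Such a walk must cross an entire copy in $H^*$, which takes all
seven steps. Thus $h$ maps each copy onto a copy, and the position of the
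backward edge shows that both have the same type.

Now let $e=(u,v)$ be an $R$-edge of $G$, and let $h(z_e)=z_f$. Only two copies
end at~$z_f$. They must be a copy of $P_R$ from $h(u)$ and a copy of $P_0$ from
$h(v)$, both entirely in~$W'$. So $f=(h(u),h(v))$ is an $R$-edge of~$W$. Sending
the isolated vertices of $G$ anywhere, we get $G\leadsto W$.
\end{proof}

The replacement preserves membership in $\TWP$, $\Un\TWP$, and $\PT$. Applying it
to Proposition~\ref{h:cover} gives:

\begin{proposition}\label{h:ucover}
$\PU(\Un\TWP,\TWP)$ is \#P-hard.
\end{proposition}

We turn to the first tractable case:

\begin{proposition}\label{t:all}
$\PU(\All,\Un\DWT)$ is in PTIME.
\end{proposition}

To prove it, we introduce the problem to which all tractable cases will reduce.

\begin{definition}
Let $(H,\pi)$ be a probabilistic graph with a set $V$ of $n$ vertices. For a
world $W$ and $v\in V$, let $\ell_W(v)\in\NN\cup\{\infty\}$ be the supremum of
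the lengths of the directed walks of $W$ that end at $v$, ignoring labels. A
\emph{threshold function} is a map $t\colon V\to\{0,\ldots,n\}$. We say that $W$
\emph{reaches} $t$ if $\ell_W(v)\geq t(v)$ for some~$v$.
\end{definition}

If $H$ is acyclic then $\ell_W(v)<n$, so setting $t(v)=n$ disables the
vertex~$v$.

\begin{lemma}\label{lem:threshold}
Let $t$ be a threshold function on a probabilistic graph $(H,\pi)$, and let
$D_v=\{(x,y)\in\NN^2 \mid x<t(v),\ y\in\{x,x-1\}\}$. The probability that $W$
does not reach $t$ is
\begin{equation}\label{eq:sum}
\sum_{\substack{(x_v,y_v)\in D_v\\ \text{for each }v\in V}}\
\prod_{v\in V}(-1)^{x_v-y_v}
\prod_{e=(u,v)\in H}\big(1-\pi(e)\,[x_u\geq y_v]\big).
\end{equation}
If $H\in\Un\PT$, this sum can be computed in PTIME, with $O(n^3)$ arithmetic
operations.
\end{lemma}

\begin{proof}
Fix a world $W$. For $x\in\NN^V$, let
$M_v(x)=\max\big(\{0\}\cup\{x_u+1\mid (u,v)\in W\}\big)$, and consider the
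equations $x_v=M_v(x)$ for $v\in V$. If $W$ is acyclic, their only solution is
$\ell_W$, by induction along a topological order. If $W$ has a directed cycle,
they have no solution and $W$ reaches~$t$. In both cases,
\[
[W\text{ does not reach }t]
=\sum_{\substack{0\leq x_v<t(v)\\ \text{for each }v\in V}}\
\prod_{v\in V}\big([M_v(x)\leq x_v]-[M_v(x)\leq x_v-1]\big),
\]
because the factor of $v$ equals $[x_v=M_v(x)]$. Now $[M_v(x)\leq y]$ is $0$ for
$y=-1$, and is $\prod_{u:(u,v)\in W}[x_u<y]$ for $y\geq0$. Expanding the product
therefore gives
\[
\sum_{\substack{(x_v,y_v)\in D_v\\ \text{for each }v\in V}}\
\prod_{v\in V}(-1)^{x_v-y_v}
\prod_{e=(u,v)\in H}\big(1-[e\in W]\,[x_u\geq y_v]\big).
\]
The edges are independent, so taking expectations yields~\eqref{eq:sum}.

Write $s_v=(x_v,y_v)$. Each term of~\eqref{eq:sum} is a product of one factor
$f_v(s_v)$ per vertex and one factor $g_{uv}(s_u,s_v)$ per pair of adjacent
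vertices. On a forest, we sum out one leaf at a time. If $v$ is a leaf with
neighbor $u$, we multiply $f_u(s)$ by $\sum_{s'\in D_v}f_v(s')g_{uv}(s,s')$ for
each $s\in D_u$, and delete~$v$. This preserves the sum, and costs $O(n^2)$
operations since $|D_u|,|D_v|\leq2n$. When no edge is left, the sum is
$\prod_v\sum_{s\in D_v}f_v(s)$ over the remaining vertices.

To bound the size of the numbers, first multiply the factor of each edge $e$ by
the denominator $q_e$ of $\pi(e)$, and divide by $\prod_e q_e$ at the end. All
intermediate values are then integers of absolute value at most
$(2n)^n\prod_e q_e$.
\end{proof}

To find thresholds, we need to test for homomorphisms into paths. This is known
to be tractable~\cite{GWW}. The proof below is the usual propagation for
constraints on an ordered domain~\cite{JC}.

\begin{lemma}\label{lem:test}
Given a graph $G$ and a graph $H\in\Un\TWP$, with or without labels, we can
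decide in PTIME whether $G\leadsto H$.
\end{lemma}

\begin{proof}
Number the vertices of $H$ from $1$ to $n$ so that every edge joins consecutive
numbers. At most one of $(i,i+1)$ and $(i+1,i)$ is an edge, so the edges form a
chain in the coordinatewise order on pairs.

Reject if $G$ has a loop. Otherwise, start with $h(u)=1$ for every vertex $u$
of~$G$. While $h$ fails to send some $R$-edge $(u,v)$ of $G$ to an $R$-edge,
raise $(h(u),h(v))$ to the least $R$-edge of $H$ above it, and reject if there is
none. Every homomorphism $g$ satisfies $g\geq h$ throughout, because
$(g(u),g(v))$ is always a candidate. So a rejection is correct. Each step
increases $\sum_u h(u)$, so after at most $n$ steps per vertex of $G$ we have
either rejected or found a homomorphism.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:all}]
Let $H$ have $n$ vertices. By Lemma~\ref{lem:test}, find the least $m<n$ with
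$G\leadsto{\to^m}$, and let $m=n$ if there is none. Every world $W$ is in
$\Un\DWT$, with some height $k<n$. By~\eqref{eq:height}, we have $G\leadsto W$
iff $G\leadsto{\to^k}$, that is, iff $k\geq m$. This says that $W$ reaches the
constant threshold $m$, so Lemma~\ref{lem:threshold} applies.
\end{proof}

\subsection{Disconnected Instances}

Disconnected instances need no separate argument. Lemma~\ref{lem:threshold}
applies to forests, so we prove each upper bound directly for disjoint unions.
Each lower bound for $\calH$ also holds for the larger class $\Un\calH$.

\section{Labeled Connected Queries}\label{sec:lab}

We now consider connected queries with labels; see Table~\ref{tab:lab}. The lower
bounds come first, followed by the two algorithms.

\begin{table}[t]
\centering
\caption{$\PL$ for connected queries.}
\label{tab:lab}
\medskip
\begin{tabular}{l|ccccc}
query $\backslash$ instance & $\OWP$ & $\TWP$ & $\DWT$ & $\PT$ & $\Conn$\\\hline
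$\OWP$ & \ref{t:path} & \ref{t:path} & \ref{t:word} & \hard{h:poly} & \hard{h:poly}\\
$\TWP$, $\DWT$, $\PT$, $\Conn$ & \ref{t:path} & \ref{t:path} & \hard{h:down} & \hard{h:poly} & \hard{h:poly}
\end{tabular}
\end{table}

\subsection{Hardness Results}\label{sec:hard}

All remaining reductions start from the following problem, which is the problem
\#PP2DNF of~\cite{AMS} up to complementation.

\begin{theorem}[Provan and Ball~\cite{PB}]\label{thm:bis}
Counting the independent sets of a bipartite undirected graph is \#P-hard.
\end{theorem}

Let $\Gamma$ be a bipartite graph with sides $X$ and $Y$ and with edges
$\{x_j,y_j\}$ for $1\leq j\leq m$, where $x_j\in X$, $y_j\in Y$, and $m\geq1$.
Let $\alpha$ be the probability that a uniformly random set $S\subseteq X\cup Y$
is independent. By Theorem~\ref{thm:bis}, computing $\alpha$ is \#P-hard. Taking
complements, $\alpha$ is also the probability that $S$ is a vertex cover.

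We use one gadget, which is half of the polytree built
in~\cite[Proposition~4.1]{AMS}.

\begin{definition}\label{def:comb}
Let $C_1,\ldots,C_m$ be subsets of a set $Z$. Their \emph{comb} is the following
probabilistic downward tree with root~$r$. For each $z\in Z$, it has a path of
$a$-edges $r\to z_1\to\cdots\to z_m$, whose first edge has probability $1/2$. For
each $j$ and each $z\in C_j$, it has a $b$-edge from $z_j$ to a new leaf.
\end{definition}

A world of the comb is described by the set $S$ of those $z$ whose edge
$r\to z_1$ is present, and $S$ is a uniformly random subset of~$Z$. For
$1\leq j\leq m$,
\begin{equation}\label{eq:comb}
\text{the world has a path from $r$ spelling $a^jb$}
\quad\Longleftrightarrow\quad S\cap C_j\neq\emptyset .
\end{equation}
Two combs placed back to back give the reduction of~\cite{AMS} for polytrees:

\begin{proposition}\label{h:poly}
$\PL(\OWP,\PT)$ is \#P-hard.
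\end{proposition}

\begin{proof}
Take the comb on $X$ with $C_{m+1-j}=\{x_j\}$ and the comb on $Y$ with
$C_j=\{y_j\}$. Reverse all edges of the first, and identify the two roots. This
gives a polytree~$H$. Let $G=ba^{m+1}b$.

The $b$-edges of the $Y$-side have no successor and those of the $X$-side have no
predecessor. So a path spelling $G$ starts on the $X$-side, ends on the $Y$-side,
and is split by $r$ into $ba^{m+1-j}$ and $a^jb$ for some $1\leq j\leq m$.
By~\eqref{eq:comb}, such a path exists iff $S$ contains both $x_j$ and~$y_j$.
Hence $\Pr(G\leadsto H)=1-\alpha$.
\end{proof}

A single comb settles both hard cases on downward trees. The idea of imitating
branches by a query that goes back and forth is from~\cite{ABMS}; see
also~\cite{ABGM}.

\begin{proposition}\label{h:down}
$\PL(\DWT,\DWT)$ and $\PL(\TWP,\DWT)$ are \#P-hard.
\end{proposition}

\begin{proof}
Let $H$ be the comb on $X\cup Y$ with $C_j=\{x_j,y_j\}$, with an added $b$-edge
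from a new root $s$ to~$r$. Let $w_j=ba^jb$. All other $b$-edges end at leaves,
so a path spelling $w_j$ must start at~$s$. By~\eqref{eq:comb}, it exists iff $S$
meets $\{x_j,y_j\}$.

Let $G_1\in\DWT$ be obtained from $w_1,\ldots,w_m$ by identifying their first
vertices. Let $G_2\in\TWP$ consist of a forward and then a backward copy of
$w_j$, for $j=1,\ldots,m$ in turn. Then $G_2$ folds onto $G_1$ and contains
each~$w_j$. Therefore
\[
S\text{ is a vertex cover}\ \Longrightarrow\ G_1\leadsto W
\ \Longrightarrow\ G_2\leadsto W\ \Longrightarrow\ S\text{ is a vertex cover},
\]
and both queries have probability~$\alpha$.
\end{proof}

\subsection{Tractability Results}

The next two results hold for every $\sigma$, including $|\sigma|=1$. They are
the ones proved by $\beta$-acyclicity in~\cite{AMS}. Here, the labels serve only
to choose the thresholds. We write $n$ for the number of vertices of~$H$.

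\begin{proposition}\label{t:word}
$\PHom(\OWP,\Un\DWT)$ is in PTIME.
\end{proposition}

\begin{proof}
Let $G$ have $m$ edges. At most one directed path of length $m$ ends at any
vertex $v$ of~$H$. Let $t(v)=m$ if this path exists and spells $G$, and $t(v)=n$
otherwise. The path survives in $W$ iff $\ell_W(v)\geq m$. So $G\leadsto W$ iff
$W$ reaches $t$, and Lemma~\ref{lem:threshold} applies.
\end{proof}

\begin{proposition}\label{t:path}
$\PHom(\Conn,\Un\TWP)$ is in PTIME.
\end{proposition}

\begin{proof}
Number the vertices of $H$ as in Lemma~\ref{lem:test}, and let $H[u,v]$ be the
graph induced on $\{u,\ldots,v\}$. Using that lemma, let $t(v)$ be the least
$d\in\{0,\ldots,v-1\}$ with $G\leadsto H[v-d,v]$, and let $t(v)=n$ if there is
none. Let $\vec H$ be $H$ with every edge redirected towards its larger endpoint,
keeping its probability. Each world $W$ of $H$ gives a world $\vec W$
of~$\vec H$.

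If $\ell_{\vec W}(v)\geq t(v)$, then $t(v)<n$ and $W$ contains $H[v-t(v),v]$, so
$G\leadsto W$. Conversely, suppose that $G\leadsto W$. As $G$ is connected, its
image is an interval $\{v-d,\ldots,v\}$ joined by $d$ edges of $W$, so
$t(v)\leq d\leq\ell_{\vec W}(v)$. Thus $G\leadsto W$ iff $\vec W$ reaches $t$,
and we apply Lemma~\ref{lem:threshold} to~$\vec H$.
\end{proof}

\section{Unlabeled Connected Queries}\label{sec:unlab}

Table~\ref{tab:unlab} shows the last setting. Its first three columns follow from
Propositions~\ref{t:all} and~\ref{t:path}. For the last column, we use the
standard construction from network reliability~\cite{PB,SORK}.

\begin{table}[t]
\centering
\caption{$\PU$ for connected queries.}
\label{tab:unlab}
\medskip
\begin{tabular}{l|ccccc}
query $\backslash$ instance & $\OWP$ & $\TWP$ & $\DWT$ & $\PT$ & $\Conn$\\\hline
$\OWP$, $\DWT$ & \ref{t:path} & \ref{t:path} & \ref{t:all} & \ref{t:poly} & \hard{h:layers}\\
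$\TWP$, $\PT$, $\Conn$ & \ref{t:path} & \ref{t:path} & \ref{t:all} & \hard{h:upoly} & \hard{h:layers}
\end{tabular}
\end{table}

\begin{proposition}\label{h:layers}
$\PU(\OWP,\Conn)$ is \#P-hard.
\end{proposition}

\begin{proof}
Take $\Gamma$ as in Section~\ref{sec:hard} and direct its edges from $X$ to~$Y$.
Add two vertices $s$ and $s'$, with edges $s\to x$ for $x\in X$ and $y\to s'$ for
$y\in Y$, each of probability $1/2$. The resulting graph is connected. Let $S$ be
the set of vertices of $\Gamma$ whose new edge is present. The directed walks of
length $3$ are the paths $s\to x_j\to y_j\to s'$, and one of them survives iff
$S$ is not independent. So the query $\to^3$ has probability $1-\alpha$.
\end{proof}

Both results on polytrees follow from the lemmas of Section~\ref{sec:disc}.

\begin{proposition}\label{t:poly}
$\PU(\Un\DWT,\Un\PT)$ is in PTIME.
\end{proposition}

\begin{proof}
Let $G$ have height $m$ and let $H$ have $n$ vertices. By~\eqref{eq:height}, we
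have $G\leadsto W$ iff ${\to^m}\leadsto W$, that is, iff $W$ reaches the constant
threshold $\min(m,n)$. Apply Lemma~\ref{lem:threshold}.
\end{proof}

\begin{proposition}\label{h:upoly}
$\PU(\TWP,\PT)$ is \#P-hard.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:labels} to the graphs of Proposition~\ref{h:poly}.
\end{proof}

It remains to check that no pair of classes has been missed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cases (a)--(d) are Propositions~\ref{t:all}, \ref{t:word}, \ref{t:path},
and~\ref{t:poly}. Suppose that none of them applies. The four conditions do not
distinguish $\calH$ from $\Un\calH$, so it suffices to show hardness when $\calH$
is one of the five connected classes. Note that all ten classes contain $\OWP$.

Let $|\sigma|>1$. If $\calG\not\subseteq\Conn$, then $\calG\supseteq\Un\OWP$ and
Proposition~\ref{h:cover} applies. Otherwise, since (c) fails, either
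$\calH\supseteq\PT$ or $\calH=\DWT$. In the first case we use
Proposition~\ref{h:poly}. In the second, since (b) fails, $\calG$ contains $\TWP$
or $\DWT$, and we use Proposition~\ref{h:down}.

Let $|\sigma|=1$. If $\calH=\Conn$, we use Proposition~\ref{h:layers}. Otherwise
$\calH$ is $\PT$ or $\TWP$ since (a) fails, and then $\calG\supseteq\TWP$ since
(d) fails. If $\calH=\PT$, we use Proposition~\ref{h:upoly}. If $\calH=\TWP$,
then $\calG\supseteq\Un\TWP$ since (c) fails, and we use
Proposition~\ref{h:ucover}.

All these reductions use at most two labels and only the probabilities $1/2$
and~$1$.
\end{proof}

\section{Conclusion}

We have derived the classification of~\cite{AMS} from Theorems~\ref{thm:perm}
and~\ref{thm:bis} by elementary arguments. The four tractable cases are
incomparable as pairs of classes, but they have a common explanation. In each of
them, after a deterministic preprocessing, the query holds exactly when the
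longest path into some vertex is long enough.

\paragraph*{Future work.}
Formula~\eqref{eq:sum} holds for all graphs, and we used the forest structure
only to evaluate it. It would be interesting to find other classes of queries and
instances that can be expressed by thresholds, in particular labeled instances of
bounded treewidth; for long walks without labels, see~\cite{AMSa}. Also, our
reductions use edges of probability~$1$, as do those of~\cite{AMS}. They do not
answer the question, raised there, of the complexity when every edge has
probability~$1/2$.

\end{document}
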